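\documentclass[prl,onecolumn]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\qea}{q_{\rm EA}}

\begin{document}
\title{The spherical mixed $p$-spin glass model: order and number of the phases met on cooling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the equilibrium phases of spherical mixed $p$-spin glasses cooled at fixed external field. Let the covariance function $\xi$ have radius of convergence larger than one, assume that $(\xi'')^{-1/2}$ is not affine, and let $w$ be the number of its concavity intervals in $(0,1)$. We label the phases by the position of the overlaps in a temperature independent partition of $[0,1)$. We prove that they always appear in one fixed order, that there are at most $2^{w+2}-2$ of them, and that the free energy is analytic in each. For the $2+p$ model with $p\ge4$ in zero field this yields a proof of the full static phase diagram of Crisanti and Leuzzi. The bound is sharp within a factor two: for every $n$ we construct a zero field model with $n$ terms and $w=n-1$ whose free energy is singular at $2^n-1$ or more temperatures.
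\end{abstract}

\maketitle

Spherical spin glasses \cite{CS} are among the few disordered systems in which the passage from one glass to another can be followed analytically. The basic example is the $2+p$ model with $p\ge4$. Building on Ref.~\cite{N}, Crisanti and Leuzzi \cite{CL04} found by the replica method four static phases: a paramagnet (PM), a phase with one step of replica symmetry breaking (1RSB), one with full breaking (FRSB), and a mixed one (1-FRSB). They later treated $s+p$ mixtures \cite{CL07} and external fields \cite{CL13}. These diagrams were obtained by proposing a form of the order parameter and testing its stability.

The variational formula for the free energy is now a theorem \cite{T06,C13}, and FRSB has been proved in part of the $2+p$ diagram \cite{AC}. Jagannath and Tobasco \cite{JT18} showed that, at a given temperature, the convexity pattern of $(\xi'')^{-1/2}$ confines the order parameter to a finite dimensional family. At zero temperature and field, Auffinger and Zhou \cite{AZ} classified all two-term models, and Zhou \cite{Z} bounded the number of steps for $n$ terms. To our knowledge the $2+p$ diagram at positive temperature has not been proved in full, and for a general mixture neither the order of the phases nor a bound on their number has been established.

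In this Letter we obtain the order and such a bound, deduce the $2+p$ diagram, and show that one added interaction can double the number of phases. Only statics is considered.

\medskip
{\it The Model}.
On the sphere $\sum_i\sigma_i^2=N$ let $H(\sigma)$ be Gaussian with mean $h\sum_i\sigma_i$, $h\ge0$, and covariance $N\sum_{p\ge2}c_p(\sigma\cdot\sigma'/N)^p$, $c_p\ge0$. Put
\[
\xi(q)=h^2q+\sum_{p\ge2}c_pq^p,\qquad \Phi=(\xi'')^{-1/2},\qquad A(q)=-q-\ln(1-q).
\]
We assume throughout that $\xi$ has radius of convergence larger than one, that $\xi''\not\equiv0$ and that $\Phi$ is not affine. This covers every finite mixture with a term of degree at least three. With $d\sigma$ the uniform probability measure, the free energy $F(\beta)=\lim N^{-1}\mathbb E\ln\int e^{\beta H}d\sigma$ is \cite{CS,T06,C13}
\begin{equation}\label{eq:F}
2F(\beta)=\min_\zeta\left\{\int_0^1\Big[\beta\xi''\chi+\frac\beta\chi-\frac1{1-q}\Big]dq+\beta h^2\chi(0)\right\},\qquad
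\chi(q)=\beta\int_q^1\zeta([0,s])\,ds .
\end{equation}
Here $\zeta$ runs over the probability measures on $[0,1]$. The minimizer $\zeta_\beta$, the Parisi measure, is unique, and $\qea=\max\supp\zeta_\beta<1$. It is called $j$RSB if its support has $j+1$ points, and replica symmetric (RS) if $j=0$. It is FRSB if the support is an interval, and 1-FRSB if it is an interval together with one point above it. PM means $\zeta_\beta=\delta_0$.

A \emph{window} is a maximal open subinterval of $(0,1)$ on which $\Phi$ is concave. The sign of $\Phi''$ is that of $3\xi'''^2-2\xi''\xi''''$, which has finitely many zeros in $[0,1]$. So the number $w$ of windows is finite, and convexity or concavity of $\Phi$ is always strict. For $n$ terms of degrees $p_1<\dots<p_n$,
\begin{equation}\label{eq:w}
w\le n(n-1)/2,\qquad\text{and}\qquad w\le n-1\ \text{ if }\ p_{j+1}\ge3p_j\text{ for all }j .
\end{equation}
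Indeed, with $\xi''=\sum_j\gamma_jq^{d_j}$,
\[
q^2(3\xi'''^2-2\xi''\xi'''')=\sum_j\gamma_j^2d_j(d_j+2)q^{2d_j}+2\sum_{i<j}\gamma_i\gamma_j\big[3d_id_j-d_i(d_i-1)-d_j(d_j-1)\big]q^{d_i+d_j}.
\]
The leading coefficient is positive, so by Descartes' rule the coefficients change sign at least $2w-1$ times. Only cross terms can be negative, which gives the first bound. If $p_{j+1}\ge3p_j$ they all are, and there are at most $2n-2$ sign changes.

\medskip
{\it The phase diagram}.
We shall construct a partition of $[0,1)$, independent of $\beta$, into consecutive intervals or \emph{cells}
\begin{equation}\label{eq:cells}
B<J_0<M_1<J_1<\dots<M_k<J_k,\qquad k\le w .
\end{equation}
The $J_i$ are open and may be empty, while $B$ and the $M_i$ may be points. The support of $\zeta_\beta$ is read from the top. Set $x_1=\qea$. As long as $x_j$ is in a $J$ cell, we shall see that the support has a next point $x_{j+1}$ below it, which lies in a lower cell. The list stops at a point $x_\ell$ in $B$ or in some $M_i$. The cells $C_1\cdots C_\ell$ of $x_1,\dots,x_\ell$ form the \emph{word} of $\beta$.

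Two words are compared at the first position $j$ where they differ. The one with the lower cell comes first if $j$ is odd, and last if $j$ is even. This is the alternating order of kneading theory \cite{MT}.

\begin{theorem}\label{th:order}
For every such mixture and every fixed $h\ge0$ there is a partition \eqref{eq:cells} for which the words are well defined and the following hold.

(i) The word is nondecreasing in $\beta$, so each word occurs on an interval of temperatures. Call the nonempty interiors of these intervals \emph{phases}. There are at most $2^{w+2}-2$ phases, and $\zeta_\beta$ has finite support in at most $2^{w+1}$ of them.

(ii) In a phase, $x_j$ is strictly increasing in $\beta$ for odd $j$ and strictly decreasing for even $j$, unless $x_j\equiv0$. If $C_\ell=B$, the support is $\{x_1,\dots,x_\ell\}$. If $C_\ell=M_i$ and $\alpha=\inf M_i$, then $x_\ell>\alpha$, the measure $\beta\zeta_\beta$ has density $-\Phi''$ on $(\alpha,x_\ell)$, and its restriction to $[0,\alpha]$ does not depend on $\beta$.

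(iii) $F$ is real analytic in each phase. Hence it has at most $2^{w+2}-3$ singular points in $(0,\infty)$.
\end{theorem}

For the $2+p$ model in zero field write $\xi=rq^2/2+q^p/p$ with $r>0$. The couplings of Ref.~\cite{CL04} are then $(\mu_2,\mu_p)=\beta^2(r,1)$. For $p\ge4$ the function $f(t)=\sum_{j\ge3}t^{j-p}/j$ is strictly convex on $(0,1)$ and diverges at both ends. Let $\theta$ be its minimum point, and set
\[
r_1=\frac1{pf(\theta)},\quad r_2=\frac{r_1}{\theta^{p-2}},\quad r_3=\frac{p(p-1)}{2(p-3)},\qquad
q_*=\Big(\frac r{r_3}\Big)^{\frac1{p-2}},\quad R_*=\Big(\frac r{r_2}\Big)^{\frac1{p-2}}.
\]

\begin{theorem}\label{th:two}
(i) For an $s+p$ model, $2\le s<p$, in any field, the phases met on cooling form a subsequence of
\[
\text{RS},\quad\text{1RSB},\quad\text{I},\quad\text{I}',\quad\text{2RSB},\quad\text{1RSB}.
\]
In I the support is an interval with at most one isolated point below it. In I$'$ there is also one isolated point above it. For $s=2$ and $p\ge4$ the phases form a subsequence of RS, FRSB, 1-FRSB, 1RSB.

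(ii) For the $2+p$ model with $p\ge4$ and $h=0$ one has $r_1<r_2<r_3$, and the phases are exactly
\[
\begin{array}{ll}
\text{PM, 1RSB}&\text{for }r\le r_1,\\
\text{PM, FRSB, 1-FRSB, 1RSB}\quad&\text{for }r_1<r<r_2,\\
\text{PM, FRSB, 1-FRSB}&\text{for }r_2\le r<r_3,\\
\text{PM, FRSB}&\text{for }r\ge r_3 .
\end{array}
\]
The PM phase ends at $\beta_1^2=\inf_{(0,1)}A/\xi$, which equals $1/r$ for $r\ge r_1$. For $r_1<r<r_3$ the FRSB phase ends at $\beta_2=\Phi(x)/(1-x)$, where $x$ is the largest point of $(0,q_*]$ such that
\begin{equation}\label{eq:frsb}
\xi(q)-\xi(x)-\xi'(x)(q-x)\le(1-x)^2\xi''(x)\,A\Big(\frac{q-x}{1-x}\Big)\quad\text{for all }q\in[x,1).
\end{equation}
If $q_*\ge1-3/p$, then $x=q_*$ and $\qea$ is continuous at $\beta_2$; otherwise $\qea$ jumps. For $r_1<r<r_2$ the 1-FRSB phase ends at $\beta_3=(1-\theta)/[\sqrt r\,(1-R_*)]$.
\end{theorem}

For $p=4$ one finds $r_1\approx0.24$, $r_2\approx0.64$ and $r_3=6$, in agreement with Ref.~\cite{CL13}. The case $q_*=1/4$ is the end point $\mu_2=32/27$, $\mu_4=(4/3)^4$ of Ref.~\cite{CL04}.

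For $r_1<r<r_2$ a continuous part appears, then an isolated atom appears, and then the continuous part retraces its steps and disappears. This is the reflected Gray code on two symbols. The code on $n$ symbols is the list $S_0,\dots,S_{2^n-1}$ of all subsets of $\{1,\dots,n\}$ defined as follows: it is $\emptyset$ for $n=0$, and in general it is the code on $n-1$ symbols followed by the same code reversed, with $n$ added to each set.

\begin{theorem}\label{th:gray}
For every $n\ge1$ there are a mixture with $n$ terms, $h=0$, $p_{j+1}\ge3p_j$ and $w=n-1$, and values $\beta^{(0)}<\dots<\beta^{(2^n-1)}$, such that $\zeta_\beta$ is $|S_t|$RSB for $\beta$ near $\beta^{(t)}$, and $F$ has a singular point in each interval $(\beta^{(t)},\beta^{(t+1)})$. In particular the bound $2^{w+1}$ of Theorem~\ref{th:order} is attained.
\end{theorem}

The rest of the Letter proves the three theorems in this order.

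\medskip
{\it The stationarity conditions}.
A \emph{profile} on $[0,R]$, $0<R<1$, consists of a nonnegative measure $\nu$ on $[0,R)$, a positive continuous function $\chi(q)=\chi(0)-\int_0^q\nu([0,s])ds$, and a $C^2$ function $u$ with
\begin{equation}\label{eq:prof}
u''=\chi^{-2}-\xi'',\qquad u'(0)=-h^2,\qquad u\ge0,\qquad u=0\ \text{ on }\supp\nu .
\end{equation}
Profiles on $[0,1)$ are defined in the same way. Thus $\chi$ is concave and nonincreasing, and $u''$ has the sign of $\Phi-\chi$. A \emph{ground profile} of radius $R$ is a profile on $[0,R]$ with $u(R)=u'(R)=0$. We use two known results.

(A) A measure $\zeta$ with $\max\supp\zeta<1$ minimizes \eqref{eq:F} if and only if $\nu=\beta\zeta$ and the function $\chi$ of \eqref{eq:F} belong to a profile on $[0,1)$. This is Proposition 2.1 of Ref.~\cite{T06}, in the form of Theorem 1.1 of Ref.~\cite{JT18}.

(B) The functional $\int_0^R(\xi''\chi+1/\chi)dq+h^2\chi(0)$ has a minimizer $\chi_R$ among positive continuous concave nonincreasing functions on $[0,R]$, and $\chi_R$ belongs to a ground profile $(\nu_R,\chi_R,u_R)$. This is the zero temperature problem for the mixture $t\mapsto\xi(Rt)$; see Theorems 1 and 2 of Ref.~\cite{ChS}, and Ref.~\cite{JT17}.

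Since $u_R\ge0$, we have $\chi_R(R)\le\Phi(R)$. We call $R$ \emph{marginal} if equality holds. If $R$ is not marginal, $\nu_R$ vanishes near $R$. If it is marginal, then
\begin{equation}\label{eq:edge}
\chi_R'(R-)\ge\Phi'(R),
\end{equation}
for otherwise $u_R''<0$, and hence $u_R<0$, just to the left of $R$. In both cases $\nu_R$ is finite.

The functional in \eqref{eq:F} is $\beta^2$ times a weakly continuous function of $\zeta$, plus a lower semicontinuous one independent of $\beta$. By uniqueness, $\zeta_\beta$ is weakly continuous in $\beta$. So each support point at $\beta$ is a limit of support points at $\beta'\to\beta$, and $\chi$ and $u$ depend continuously on $\beta$, locally uniformly on $[0,1)$. Moreover $\chi\le\beta(1-q)$ gives $u\ge\beta^{-2}A-\xi$. Hence the zeros of $u$ stay away from $1$ for bounded $\beta$.

\medskip
{\it The comparison of two solutions}.
For two profiles restricted to $[0,R]$, with finite measures, put $D=u_1-u_2$ and $E=\chi_2-\chi_1$. Then $D''=\kappa E$ with $\kappa=(\chi_1+\chi_2)/(\chi_1\chi_2)^2>0$. Also $D'(0)=0$, and the right derivative of $E$ is $E'(q)=(\nu_1-\nu_2)([0,q])$. Since $u_i\,d\nu_i=0$, integration by parts gives
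\begin{equation}\label{eq:W}
W(q):=D'E-DE'=\int_0^q\kappa E^2\,ds+\int_{[0,q]}(u_2\,d\nu_1+u_1\,d\nu_2)\ \ge0 .
\end{equation}
Consequently $D/E$ is strictly increasing on intervals where $E\ne0$, and $E/D$ is nonincreasing on intervals where $D\ne0$.

\begin{lemma}\label{le:comp}
(a) If $D(R)=D'(R)=0$, the two profiles coincide on $[0,R]$.

(b) If $D(R)>0>D'(R)$, then $E(R)<0$.

(c) Suppose in addition to (b) that $u_2(s)=0$ and $\nu_2((s,R))=0$ for some $s<R$. Then $u_1>0$ on $(s,R]$. If $s>0$, also $u_1(s)>0$.
\end{lemma}

\begin{proof}
(a) Here $W(R-)=0$. So $E=0$ by \eqref{eq:W}, and then $D=0$.

(b) Suppose $E(R)\ge0$, and let $(t,R]$ be the largest interval of this form on which $D>0$. There $E/D$ is nonincreasing, so $E\ge0$ and $D$ is convex. Thus $D'\le D'(R)<0$ on it, and $D(t)>0$. This forces $t=0$ and contradicts $D'(0)=0$.

(c) On $[s,R]$ the function $E$ is convex, and $E(R)<0$. So there is $t\in[s,R)$ with $E>0$ on $[s,t)$ and $E<0$ on $(t,R]$. We have $D(s)=u_1(s)\ge0$. If $t>s$, the growth of $D/E$ gives $D>0$ on $(s,t)$, and $-D(t)E'(t)=W(t)>0$ gives $D(t)>0$. On $[t,R]$ the function $D$ is concave, with $D(t)\ge0$ and $D(R)>0$. Hence $u_1\ge D>0$ on $(s,R]$.

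If $s>0$ and $u_1(s)=0$, then $D(s)=D'(s)=0$, and $E(s)=0$ by (a). So $t=s$, and concavity gives $D(R)\le0$, which is false.
\end{proof}

By (a) the ground profile of radius $R$ is unique, and a profile on $[0,1)$ with $u(R)=0$, $R>0$, coincides with it on $[0,R]$. This is the variational form of the known link between positive temperature and ground states on inner spheres, due to Subag \cite{S}; see also Ref.~\cite{HS}.

\begin{lemma}\label{le:top}
If $u(R)=0$ at inverse temperature $\beta$ for some $R>0$, then $\qea(\beta')>R$ for all $\beta'>\beta$.
\end{lemma}

\begin{proof}
Let profiles 1 and 2 be those of $\beta$ and $\beta'$, and suppose $s=\qea(\beta')\le R$. On $[s,1)$ we have $\chi_2=\beta'(1-q)>\chi_1$, so $E>0$. If $s=R$ this contradicts Lemma~\ref{le:comp}(a). If $s<R$, then $D(s)\ge0\ge D(R)$ contradicts the strict growth of $D/E$.
\end{proof}

\medskip
{\it The cells}.
We first find when $\nu_R=0$. For constant $\chi$, the condition $u'(R)=0$ gives $u'(q)=q\xi'(R)/R-\xi'(q)$, a concave function. With $u(R)=0$, it follows that $u\ge0$ if and only if $u''(R)\ge0$. So $\nu_R=0$ exactly for the radii in
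\[
B=\{q\in[0,1):\ q\xi''(q)\le\xi'(q)\}.
\]
The function $q\xi''-\xi'$ increases strictly from $-h^2$. Hence either $B=[0,1)$, and there is no other cell, or $B=[0,R_h]$. Here $R_h=0$ if $h=0$, while $R_h$ is positive and marginal if $h>0$. Interior points of $B$ are not marginal.

Let the $M_i$ be the components of the set $M$ of marginal radii outside $B$. Let the $J_i$ be the components of the rest of $[0,1)$.

\begin{lemma}\label{le:M}
$M$ has at most $w$ components. Each is a point or an interval whose interior lies in a window. If $R<R'$ are in one component, then $\chi_{R'}=\chi_R$ on $[0,R]$ and $\chi_{R'}=\Phi$ on $[R,R']$.
\end{lemma}

\begin{proof}
We make two observations. First, let $R$ be marginal and $\Phi$ concave on $[R,R']$. Continue $\chi_R$ by $\Phi$ and $u_R$ by zero. By \eqref{eq:edge} the result is the ground profile of radius $R'$, so $R'$ is marginal.

Second, let $R'$ be marginal and $\Phi$ convex on $(R,R']$, where $0\le R<R'$. Then $\chi_{R'}-\Phi$ is strictly concave there, and by \eqref{eq:edge} it is negative on $(R,R')$. Hence $u_{R'}(R)>0>u_{R'}'(R)$. If $R=0$ this requires $h>0$. If $R>0$, Lemma~\ref{le:comp}(b) gives $\chi_R(R)<\chi_{R'}(R)\le\Phi(R)$, so $R$ is not marginal.

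Let the windows be $(a_i,b_i)$ in increasing order, and put $a_{w+1}=1$. The second observation, with $R=R_h$, shows that $M$ does not meet $(0,a_1)$. If $M$ meets $[a_i,b_i]$, the first shows that it does so in an interval with right end $b_i$, and the second excludes points in $(b_i,a_{i+1})$. Otherwise $M$ has at most one point in $[a_i,a_{i+1})$, again by the second observation.
\end{proof}

For $R$ in a $J$ cell, $\nu_R$ is nonzero and vanishes near $R$. We can therefore define a map that does not involve the temperature,
\[
P(R)=\max\supp\nu_R<R .
\]

\begin{lemma}\label{le:P}
For $0<q<R<1$ one has $\chi_{R'}(q)\to\chi_R(q)$ as $R'\to R$. The $J$ cells are open. If $R<R'$ lie in the same cell $J$, then $P(R')\le P(R)\le\inf J$, and the first inequality is strict if $P(R)>0$.
\end{lemma}

\begin{proof}
The function $\psi_R(t)=\chi_R(Rt)/R$ minimizes
\[
Q_R(\psi)=\int_0^1\big[R^2\xi''(Rt)\psi+1/\psi\big]dt+Rh^2\psi(0)
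\]
over a convex set independent of $R$. Now $\xi''$ is a power of $q$ times a positive continuous function. So $Q_{R'}/Q_R\to1$ uniformly in $\psi$, and $Q_R(\psi_{R'})\to Q_R(\psi_R)$. Comparing with $(\psi_R+\psi_{R'})/2$, we get
\[
\int_0^1\frac{(\psi_{R'}-\psi_R)^2}{\psi_R\psi_{R'}(\psi_R+\psi_{R'})}\,dt\le Q_R(\psi_{R'})-Q_R(\psi_R)\to0 .
\]
Thus $\psi_{R'}\to\psi_R$ in measure and, by monotonicity, locally uniformly on $(0,1)$. This proves the first claim.

Let $R_0\in J$ and choose $\delta>0$ with $\chi_{R_0}(R_0-\delta)<\Phi(R_0+\delta)$. Since $\chi_{R'}$ and $\Phi$ are nonincreasing, $\chi_{R'}<\Phi$ on $[R_0-\delta,R']$ for all $R'$ near $R_0$. So $J$ is open, and $u_{R'}>0>u_{R'}'$ on $[R_0-\delta,R')$. For $R<R'$ both near $R_0$, apply Lemma~\ref{le:comp}(c) with $u_1=u_{R'}$, $u_2=u_R$ and $s=P(R)$. It gives $P(R')\le P(R)$, strictly if $P(R)>0$. This local monotonicity extends to the whole interval $J$. Finally $P(R)\le P(R'')<R''$ for all $R''<R$ in $J$, so $P(R)\le\inf J$.
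\end{proof}

\medskip
{\it The order of the phases}.
We prove parts (i) and (ii) of Theorem~\ref{th:order}. If $x_j>0$, Lemma~\ref{le:comp}(a) shows that $\beta\zeta_\beta=\nu_{x_j}$ on $[0,x_j)$. If $x_j$ is in a $J$ cell, the next support point is therefore $x_{j+1}=P(x_j)$, and it lies in a lower cell. If $x_j\in B$, there is no mass below it. So the words are well defined.

Let $\beta<\beta'$ have words which begin with the same $j-1$ cells, all of type $J$. Lemma~\ref{le:top} and $j-1$ applications of Lemma~\ref{le:P} give
\[
(-1)^{j-1}\big[x_j(\beta')-x_j(\beta)\big]>0\qquad\text{unless }x_j(\beta)=x_j(\beta')=0 .
\]
This proves the monotonicity of the word and of the $x_j$.

For $h>0$ we have $u(0)>0$, because $u'(0)<0$. So $x_\ell=0$ exactly when $h=0$ and $C_\ell=B$. In every other phase $x_\ell$ is strictly monotone on an open interval, and hence lies in the interior of its cell. Lemma~\ref{le:M} now gives the rest of (ii). In particular the phases with finite support are those whose word ends in $B$.

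A word ending in $B$ is determined by a subset of $\{J_0,\dots,J_k\}$, and one ending in $M_i$ by a subset of $\{J_i,\dots,J_k\}$. There are thus at most $2^{k+1}$ words of the first kind, and at most $2^{k+1}+\sum_{i=1}^k2^{k-i+1}=2^{k+2}-2$ in all.

\medskip
{\it The free energy inside a phase}.
We prove part (iii). Fix a phase. Let $y_1<\dots<y_K$ be those $x_j$ which are positive and not in $M$, and let $m_j>0$ be their masses under $\nu=\beta\zeta_\beta$. They are not marginal, so $u''(y_j)>0$. We choose a starting point $y_0$ and two starting parameters as follows.
\begin{enumerate}
\item If $C_\ell=B$ and $h=0$, then $u=u'=0$ at $y_0=0$. The parameters are $\chi(0)$ and $\chi'(0+)$.
\item If $C_\ell=B$ and $h>0$, then $u'=-h^2$ and $\chi'=0$ at $y_0=0$. The parameters are $\chi(0)$ and $u(0)$.
\item If $C_\ell=M_i$, then $u=u'=0$ and $\chi=\Phi$ at $y_0=x_\ell$. The parameters are $y_0$ and $\chi'(y_0+)$.
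\end{enumerate}
In case 3 we have $\chi'(y_0+)<\Phi'(y_0)$. Otherwise $\chi$ would follow the tangent to $\Phi$, which inside a window lies above $\Phi$, and $u$ would become negative.

The two parameters and the pairs $(y_j,m_j)$ determine the piecewise affine function $\chi$ on $[y_0,1]$, and then $u$. These $2K+2$ unknowns satisfy the $2K+2$ real analytic equations
\begin{equation}\label{eq:sys}
u(y_j)=u'(y_j)=0\quad(1\le j\le K),\qquad\chi(1)=0,\qquad\chi'(1)=-\beta .
\end{equation}
They are continuous in $\beta$. For $y_j$, $j\ge1$, this follows from weak continuity, since $y_j$ is interior to its cell and is the only support point there. In case 3, weak continuity makes $y_0$ lower semicontinuous. It is upper semicontinuous because the identity $\chi=\Phi$ on $[\alpha,y_0]$ passes to limits. The other unknowns are read off from $\chi$ and $u$.

We show that the Jacobian of \eqref{eq:sys} is invertible. Take a variation in its kernel, and put $d=\delta u$ and $e=-\delta\chi$ at fixed $q$. Then $d$ is $C^1$ and $d''=2e/\chi^3$. The function $e$ is affine between the $y_j$ and jumps by $-m_j\delta y_j$ at $y_j$. The linearized equations say that $d(y_j)=0$, that $d'(y_j)=-u''(y_j)\delta y_j$, and that $e=0$ on $(y_K,1)$.

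Consider $\omega=d'e-de'$, which vanishes on $(y_K,1)$. It also vanishes at $y_0+$: there $d'=e'=0$ in case 2, and $d=d'=0$ in cases 1 and 3, where in case 3 we use $u''(y_0)=0$. Adding the increments and jumps of $\omega$, we obtain
\[
0=\int_{y_0}^{y_K}\frac{2e^2}{\chi^3}\,dq+\sum_{j=1}^Km_j\,u''(y_j)\,(\delta y_j)^2 .
\]
So $e\equiv0$, and all $\delta y_j$ and $\delta m_j$ with $j\ge1$ vanish. So do the variations of the starting parameters. This is immediate in case 1. In case 2, $d$ is constant and $d(y_1)=0$. In case 3, $e(y_0+)=[\chi'(y_0+)-\Phi'(y_0)]\,\delta y_0$ and $e'(y_0+)=-\delta\chi'(y_0+)$.

By the implicit function theorem the unknowns are analytic in $\beta$. By (ii), the value of \eqref{eq:F} is an analytic function of them and of $\beta$. This completes the proof of Theorem~\ref{th:order}.

\medskip
{\it The $s+p$ model}.
We prove Theorem~\ref{th:two}(i). By \eqref{eq:w} we have $k\le1$, and the possible words are, in order,
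\[
B,\quad J_0B,\quad M_1,\quad J_1M_1,\quad J_1J_0B,\quad J_1B .
\]
It remains to describe the mass below $\alpha=\inf M_1$. If $J_0$ is empty, then $\alpha=R_h$ and there is none. Otherwise $\chi_R$ is affine on $(R_h,R)$ for $R\in J_0$, and by Lemma~\ref{le:P} $\chi_\alpha$ is affine on $(R_h,\alpha)$. The largest support point below $\alpha$ is then in $B$, so it is the only one.

Let $s=2$ and $p\ge4$. After rescaling $\beta$ and $h$ we may take $\xi''=r+(p-1)q^{p-2}$, and then
\[
3\xi'''^2-2\xi''\xi''''=(p-1)(p-2)q^{p-4}\big[p(p-1)q^{p-2}-2(p-3)r\big].
\]
The window is $(0,\min(q_*,1))$. We use the two observations in the proof of Lemma~\ref{le:M}. If $B$ contains the window, then $M$ is empty. Otherwise $M_1=(R_h,q_*]\cap(0,1)$ and $J_0$ is empty; for $h=0$ this holds because $\chi=\Phi$, $u=0$ is a ground profile for each $R\le q_*$. In both cases the claim follows.

\medskip
{\it The $2+p$ model in zero field}.
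We prove Theorem~\ref{th:two}(ii). The words $B$, $M_1$, $J_1M_1$, $J_1B$ are now PM, FRSB, 1-FRSB, 1RSB. The support meets $[0,q_*]$ in $[0,x_\ell]$, and $x_\ell$ is continuous for all $\beta$, by the argument given above for $y_0$. Also $\qea\to1$ as $\beta\to\infty$, because $u''(\qea)\ge0$ gives $\beta(1-\qea)\le\Phi(0)=r^{-1/2}$.

For $\chi(q)=\Phi(0)(1-q/L)$ and $u(0)=u'(0)=0$, integration of \eqref{eq:prof} gives
\begin{equation}\label{eq:line}
u(q)=rL^2A(q/L)-\xi(q)=q^p\big[rL^{2-p}f(q/L)-1/p\big].
\end{equation}
This is a ground profile of radius $R$ exactly when $R/L=\theta$ and $rL^{2-p}=r_1$, which gives $R=R_*$. For $r<r_2$ we have $R_*<1$, so $\chi_{R_*}$ is affine. Hence $R_*>q_*$ and $P(R_*)=0$. This shows $r_2<r_3$, and $r_1<r_2$ is clear.

By (A), $\zeta_\beta=\delta_0$ if and only if $\beta^{-2}A\ge\xi$, which gives $\beta_1$. The ratio $A/\xi$ tends to $1/r$ at $0$ and to infinity at $1$. By \eqref{eq:line} with $L=1$, its infimum is $1/r$ exactly when $r\ge r_1$, and the infimum is attained in $(0,1)$ exactly when $r\le r_1$.

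Let $r\le r_1$. At $\beta_1$ the function $u$ has a zero $R>0$, so $\nu_R=\beta_1\delta_0$. Thus $R\in J_1$ and $P(R)=0$. By Lemmas~\ref{le:top} and \ref{le:P} the measure is 1RSB for all $\beta>\beta_1$.

Let $r>r_1$. At $\beta_1$ the only zero of $u$ is $0$. So $\qea\downarrow0$ as $\beta\downarrow\beta_1$, and the second phase is FRSB. If $r\ge r_3$ it is the last, since $J_1$ is empty. If $r<r_3$, then $\qea$ eventually enters $J_1$. The third phase is 1-FRSB, because $x_\ell$ is continuous, increases in the FRSB phase and vanishes in the 1RSB phase.

If moreover $r<r_2$, then $\qea$ eventually exceeds $R_*$ and a 1RSB phase follows. Conversely, if a 1RSB phase follows, continuity gives $x_\ell=0$ and $\chi(0)=\Phi(0)$ at the boundary $\beta_3$. By \eqref{eq:line}, $\qea=R_*$ there. This forces $r<r_2$, and $\beta_3(1-R_*)=\chi(R_*)=\Phi(0)(1-\theta)$.

It remains to locate $\beta_2$. An FRSB profile with $\qea=x$ has $\chi=\Phi$ on $[0,x]$ and $\chi=\beta(1-q)$ beyond, so $\beta=\Phi(x)/(1-x)$. The condition $u\ge0$ is \eqref{eq:frsb}. It implies $\beta\ge-\Phi'(x)$, that is, concavity of $\chi$. By (A) it is thus necessary and sufficient. Since $x$ increases with $\beta$, the formula for $\beta_2$ follows.

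At $x=q_*$ the condition $\beta\ge-\Phi'(x)$ is also sufficient, and it gives $u>0$ on $(q_*,1)$, because $\Phi$ is convex there. As $-q_*\Phi'(q_*)/\Phi(q_*)=(p-3)/3$, it reads $q_*\ge1-3/p$. When it holds, continuity of $u$ gives $\qea\downarrow q_*$ as $\beta\downarrow\beta_2$. When it fails, $\qea$ passes from $x<q_*$ to values above $q_*$.

\medskip
{\it The model with $2^n$ phases}.
We prove Theorem~\ref{th:gray} near a point of the PM boundary where $n$ atoms are about to appear at once. Terms of widely separated degrees were used to create many levels of overlap by Talagrand \cite{T00} and, for Ising spins, by Aronow and Lopatto \cite{AL}. The doubling in Step 2 follows the idea of the exponential examples for complementarity problems \cite{Mu} and regularization paths \cite{MY}.

For $0<q_1<\dots<q_n<1$ put $A_i=A(q_i)$ and
\begin{equation}\label{eq:G}
G_{ij}=2\int_0^1\frac{(q_i-s)_+(q_j-s)_+}{(1-s)^3}\,ds,\qquad\text{so that}\qquad G_{ij}=2A_i-q_i^2\,\frac{1-q_j}{1-q_i}\quad(i\le j).
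\end{equation}
This Gram matrix is positive definite and has positive entries. We show by induction on $n$ that there is a mixture $\xi_*$ with $n$ terms, $p_1\ge3$ and $p_{j+1}\ge3p_j$, which has the following two properties.

(H1) $U=A-\xi_*$ is nonnegative on $[0,1)$. It has exactly $n$ zeros $q_1<\dots<q_n$ in $(0,1)$, and $U''(q_i)>0$.

(H2) There are real numbers $g_1,\dots,g_n$ and $\tau_0<\dots<\tau_{2^n-1}$ such that, for each $t$, the relations
\begin{equation}\label{eq:lcp}
z_i=\sum_jG_{ij}m_j+g_i-\tau A_i
\end{equation}
at $\tau=\tau_t$ have a solution with $m_i>0=z_i$ for $i\in S_t$ and $z_i>0=m_i$ for $i\notin S_t$.

For $n=0$ take $\xi_*=0$ and $\tau_0=0$. Assume both properties for $n-1$ terms.

\emph{Step 1: a new zero.} Fix $\bar q<1$, above the old zeros, with $A(\bar q)>\xi_*(1)+1$. Add a term $cq^p$ with $0\le c\le4\ln p$ and $p$ large. As $p\to\infty$ it tends to zero in $C^2[0,\bar q]$, uniformly in $c$. The matrix $(q_i^{p_j})$ is invertible, by Descartes' rule. So the implicit function theorem gives corrections to the old coefficients which keep the $n-1$ local minima of $U$ near the $q_i$ exactly at zero. The corrections are $o(1)$, are continuous in $c$, and vanish at $c=0$. The new $U$ is nonnegative on $[0,\bar q]$, since it is strictly convex near $0$ and near the $q_i$, and positive elsewhere.

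The minimum of $U$ on $[\bar q,1)$ is positive for $c=0$. It is negative for $c=4\ln p$, as one sees at $q=1-1/p$. Choose $c$ where it vanishes, say at $q_n$. Then $cq_n^p\ge1/2$. So $q_n\to1$ as $p\to\infty$, while the other zeros tend to their old positions.

The polynomial $(1-q)U'$ has $2n+1$ monomials, hence at most $2n$ positive zeros counted with multiplicity. The $q_i$ are $n$ of them. Rolle's theorem, with $U(0)=0$, gives $n$ more. So all are simple and $U$ has no other zero in $(0,1)$. This is (H1).

\emph{Step 2: doubling.} Keep $g_1,\dots,g_{n-1}$, fix $\Lambda$ larger than all old $\tau_t$, and put $g_n=\Lambda A_n$. As $p\to\infty$ we have $A_n\to\infty$ and $(1-q_n)A_n\to0$. With $m_n=0$, the old solutions at $\tau=\tau_t$ persist for large $p$, and $z_n\ge(\Lambda-\tau_t)A_n>0$. This gives the first half of the code.

For the second half put $m_n=A_nv$ and $\tau=\tau_t+2m_n$. By \eqref{eq:G}, the relations \eqref{eq:lcp} become
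\begin{align*}
z_i&=\sum_{j<n}G_{ij}m_j+g_i-\tau_tA_i-(1-q_n)A_n\frac{q_i^2}{1-q_i}\,v\qquad(i<n),\\
\frac{z_n}{A_n}&=\Lambda-\tau_t-q_n^2v+\frac1{A_n}\sum_{j<n}G_{nj}m_j .
\end{align*}
Impose $z_i=0$ on $S_t\cup\{n\}$ and $m_i=0$ elsewhere. Since $G_{nj}\le2A_j$, this linear system tends to an invertible one, solved by the old solution together with $v=\Lambda-\tau_t>0$. So for large $p$ the set $S_t\cup\{n\}$ occurs, with strict inequalities, at
\[
\tau=\big[2(\Lambda-\tau_t)+o(1)\big]A_n .
\]
These values exceed the old ones and come in the reverse order. This is (H2), and the induction is complete.

\emph{Step 3: the Parisi measures.} Let $g$ be the linear combination of $q^{p_1},\dots,q^{p_n}$ with $g(q_i)=g_i$. For small $\epsilon>0$ take the mixture $\xi=\xi_*-\epsilon g$, and write $\beta^2=1+\epsilon\tau$. For $\zeta=\delta_0+\epsilon\sum_im_i(\delta_{y_i}-\delta_0)$, the candidate for $\beta^2u$ is
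\[
V(q)=\int_0^q\frac{(q-s)\,ds}{\big[1-s-\epsilon\sum_jm_j(y_j-s)_+\big]^2}-(1+\epsilon\tau)\,\xi(q).
\]
At $\epsilon=0$ it equals $U$. By (H1), for bounded $m,\tau$ and small $|\epsilon|$, the equations $V'(y_i)=0$ determine $y_i$ near $q_i$ as analytic functions of $(\epsilon,m,\tau)$. Then $V(y_i)=\epsilon Z_i(\epsilon,m,\tau)$ with $Z_i$ analytic. Differentiating in $\epsilon$, and using $U'(q_i)=0$ and $\xi_*(q_i)=A_i$, we find that $Z_i(0,m,\tau)$ is the right side of \eqref{eq:lcp}.

Fix a compact interval containing all $\tau_t$ in its interior. For each subset $S$, the equations $Z_i=0$ for $i\in S$ and $m_i=0$ for $i\notin S$ have an analytic solution $m^S(\epsilon,\tau)$ on this whole interval when $|\epsilon|$ is small, because the principal submatrix $G_S$ is invertible.

Take $S=S_t$, $\tau$ near $\tau_t$ and $\epsilon>0$ small. By (H2) the masses on $S$ are positive and all $V(y_i)\ge0$. Hence $V\ge0$. Indeed it is convex near $0$ and near each $q_i$, it is at least $A-\beta^2\xi(1)>0$ near $1$, and it is close to $U>0$ elsewhere. By (A), $\zeta$ is the Parisi measure, and it is $|S_t|$RSB.

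Put $\beta^{(t)}=(1+\epsilon\tau_t)^{1/2}$. Consecutive sets $S_t$ differ in size, so by the monotonicity of the word we have found $2^n$ distinct phases with finite support. Theorem~\ref{th:order} gives $w\ge n-1$, and \eqref{eq:w} gives equality.

\emph{Step 4: the singularities.} Differentiation of \eqref{eq:F} at its unique minimizer gives $F'=\beta[\xi(1)-\int\xi\,d\zeta_\beta]$. Near $\tau_t$ the integral is $\epsilon\,\mathcal E_{S_t}$, where $\mathcal E_S(\epsilon,\tau)=\sum_im_i^S\xi(y_i)$ is analytic on the whole interval. If $F$ were analytic on $(\beta^{(t)},\beta^{(t+1)})$, then $\mathcal E_{S_t}$ and $\mathcal E_{S_{t+1}}$ would coincide as functions of $\tau$. It suffices to show that their slopes differ at $\epsilon=0$.

Write the two sets as $S$ and $S\cup\{j\}$, let $A_S=(A_i)_{i\in S}$, and put
\[
\gamma=G_{jj}-G_{jS}G_S^{-1}G_{Sj}>0,\qquad\lambda=A_j-G_{jS}G_S^{-1}A_S .
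\]
At $\epsilon=0$ the slope of $\mathcal E_S$ is $A_S^{T}G_S^{-1}A_S$. By block inversion, adding $j$ raises it by $\lambda^2/\gamma$. On the branch $S$ the function $z_j(\tau)$ has slope $-\lambda$, and on the branch $S\cup\{j\}$ one has $m_j=-z_j(\tau)/\gamma$. By (H2), $z_j$ takes opposite signs at $\tau_t$ and $\tau_{t+1}$. So $\lambda\ne0$, and Theorem~\ref{th:gray} is proved.

\medskip
{\it Conclusions.}
The temperature affects the support of the Parisi measure only through its top point, which rises on cooling. Each isolated atom in a $J$ cell drives the next overlap in the opposite direction. This mechanism explains why the continuous part of the $2+p$ model shrinks once the isolated atom has appeared. It also fixes the order of the phases for every mixture considered here, in any field.

The largest possible number of singular temperatures for a model with $w$ windows lies between $2^{w+1}-1$ and $2^{w+2}-3$. By \eqref{eq:w}, for $n$ terms with $p_{j+1}\ge3p_j$ it lies between $2^n-1$ and $2^{n+1}-3$. We have not determined the exact maximum, nor shown for a general mixture that every change of word is a singularity of $F$.

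\end{document}
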